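\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,url}

\newcommand\bb{\mathbf{b}}
\newcommand\bc{\mathbf{c}}
\newcommand\be{\mathbf{e}}
\newcommand\bq{\mathbf{q}}
\newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}}
\newcommand\bx{\mathbf{x}}
\newcommand\by{\mathbf{y}}
\newcommand\bA{\mathbf{A}}
\newcommand\bD{\mathbf{D}}
\newcommand\bE{\mathbf{E}}
\newcommand\bG{\mathbf{G}}
\newcommand\bI{\mathbf{I}}
\newcommand\bK{\mathbf{K}}
\newcommand\bL{\mathbf{L}}
\newcommand\bP{\mathbf{P}}
\newcommand\bS{\mathbf{S}}
\newcommand\bT{\mathbf{T}}
\newcommand\bW{\mathbf{W}}
\newcommand\bX{\mathbf{X}}
\newcommand\bPi{\boldsymbol{\Pi}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\bet{\boldsymbol{\eta}}
\newcommand\bth{\boldsymbol{\theta}}
\newcommand\one{\mathbf{1}}
\newcommand\zero{\mathbf{0}}
\newcommand\mcD{\mathcal{D}}
\newcommand\mcF{\mathcal{F}}
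\newcommand\mcK{\mathcal{K}}
\newcommand\mcP{\mathcal{P}}
\newcommand\mcT{\mathcal{T}}
\newcommand\real{\mathbb{R}}
\newcommand\pw[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\longthmtitle}[1]{\mbox{}{\textit{(#1):}}}
\newcommand{\oprocend}{\relax\ifmmode\else\unskip\hfill\fi\hbox{$\bullet$}}
\allowdisplaybreaks

\title{\LARGE\bf An Exact Single-Inverter Stability Test for Local Volt/Var Control on Arbitrarily Reconfigured Linearized Feeders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks which local Volt/Var controllers are stable on every feeder, of any size, when the topology may change at every step. We use the linearized single-phase model with a bound on the norm of the reactance matrix. Controllers come from a finite catalog of types, each given by a set of finite-order linear incremental models, one of which is minimal. We prove that the worst growth rate over all fleets, radial feeders, and switching sequences equals the best rate certified by a dissipation inequality for a single inverter. The inequality has an explicit supply rate of some degree $r>1$, and the quadratic case $r=2$ is not always enough. For the incremental rule used with learned monotone curves, a stabilizing stepsize exists if and only if the product $\kappa$ of the slope bound and the reactance bound is below $8$. For large $\kappa$ and stepsizes at most $1/(1+\kappa)$, the dwell time that restores stability is $(\frac12+o(1))\ln\kappa$ controller time constants. We also show that two controller types can each be stable on all of these networks while a mixed fleet is unstable.
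\end{abstract}

\section{Introduction}

Distributed energy resources (DERs) support the voltage of distribution networks by adjusting their reactive power to local measurements. Such \emph{Volt/Var} controllers are specified and certified one device at a time. They then operate next to an unknown number of other devices, on a feeder that is rewired by load transfers and fault isolation. One would like a test on a single inverter that guarantees stability in all of these situations and rejects nothing unnecessarily. This paper finds that test for the linearized grid model under arbitrary reconfiguration.

\emph{Literature Review:} On a fixed feeder, stability of local control depends on the loop gain $\kappa$, the largest slope of the Volt/Var curves times the norm of the reactance matrix~\cite{Zhou,Zhu}. Cavraro, Yuan, Singh, and Cort\'es~\cite{CYSC} learn nonincreasing curves from optimal power flow data and track them with an incremental rule of stepsize $\epsilon$. They show local stability for $\epsilon<2/(1+\kappa)$, and the journal version~\cite{YCSC} gives a smaller stepsize bound for global stability. An important consequence is that slopes need not be restricted during learning, since a small stepsize compensates for any slope. These results keep the reactance matrix constant. Unknown topologies are handled in~\cite{Yeh} by a centralized online scheme. Device-level conditions that are sufficient for the stability of time-invariant power networks appear in~\cite{Pates,Hallinan}, among many others.

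Such conditions are closely tied to dissipativity~\cite{Willems}. Converse results are known when the environment ranges over all passive systems~\cite{Colgate,Khong}, or over all norm-bounded time-varying operators with a given block structure~\cite{Megretski,Shamma}. The certificates are then quadratic. Feeders form a much smaller class: they are memoryless, symmetric, entrywise nonnegative, and generated by trees. Converse Lyapunov theorems for switched systems~\cite{Molchanov,Liberzon} apply to each fixed fleet, but they give a function of the joint state of all DERs, and hence no device-level test.

\emph{Statement of Contributions:} We work with linearized radial feeders of arbitrary size whose reactance matrix obeys a given norm bound. Our main result, Theorem~\ref{thm:main}, is an exact single-inverter test for the worst-case growth rate under arbitrary reconfiguration. It covers every finite catalog of finite-order controller types that satisfy a minimality assumption. To our knowledge, no necessary and sufficient device-level condition was known in this setting. The theorem has the following consequences.
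\begin{itemize}
\item For linear time-invariant controllers, the circle criterion is exact (Corollary~\ref{cor:lti}).
\item For the rule of~\cite{CYSC}, the worst-case rate is an optimization over three scalars. Some stepsize is stabilizing if and only if $\kappa<8$ (Theorem~\ref{thm:eight}).
\item Two types that are stable separately can be unstable together (Corollary~\ref{cor:mix}).
\item For the rule of~\cite{CYSC} with $\epsilon\le1/(1+\kappa)$, the critical dwell time is $(\frac12+o(1))\epsilon^{-1}\ln\kappa$ steps as $\kappa\to\infty$ (Theorem~\ref{thm:dwell}).
\end{itemize}
The key step shows that stability at every size forces a Lyapunov function that is a sum over devices and is homogeneous of some degree $r$. The argument borrows from the duality between growth and prices in von Neumann's economic model~\cite{vN}, and from the way $\ell^r$ norms arise in Krivine's theorem~\cite{Krivine} and in catalytic majorization~\cite{Aubrun}.

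Section~\ref{sec:model} gives the grid model and Section~\ref{sec:test} states the test. Section~\ref{sec:converse} proves its necessity. Section~\ref{sec:rule} applies it to learned curves, and Section~\ref{sec:conc} concludes.

\emph{Notation:} Vectors and matrices are in boldface, and $\one$ is the all-ones vector. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_r$ for the $\ell^r$ norm, with the same symbols for the induced matrix norms. The spectral radius is $\spr(\cdot)$, and $\diag(\cdot)$ is a block-diagonal matrix. Signed powers are $v\pw{a}=\sign(v)|v|^a$, and $v_+=\max\{v,0\}$. For $r>1$,
\[
r'=\frac r{r-1},\qquad c_r=\frac4{r+r'}=\frac{4(r-1)}{r^2}\le1 .
\]

\section{Reconfigurable Grid Model}\label{sec:model}

A \emph{feeder} is a tree rooted at the substation, with a reactance $x_e>0$ on each line $e$, and with each DER attached to a bus. Several DERs may share a bus, which may be the substation. As in~\cite{CYSC,Zhou}, we linearize the single-phase power flow equations; shunts are neglected. The voltages $\bv$ and reactive injections $\bq$ of the DERs then satisfy
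\begin{equation}\label{eq:grid}
\bv(t)=\bX(t)\bq(t)+\hat\bv(t).
\end{equation}
The vector $\hat\bv(t)$ accounts for the uncontrolled injections and is arbitrary. The entry $X_{mn}$ is the total reactance of the lines shared by the paths from the substation to DERs $m$ and $n$. Equivalently,
\begin{equation}\label{eq:lap}
\bX=\bE^\top\bL^{-1}\bE ,
\end{equation}
where $\bL$ is the Laplacian with weights $1/x_e$ and $\bE$ is the bus--DER incidence matrix, both with the substation removed. Formula~\eqref{eq:lap} also describes meshed networks with a uniform resistance-to-reactance ratio.

Fix $\bar x>0$. A feeder is \emph{admissible} if $\|\bX\|\le\bar x$. \emph{Arbitrary reconfiguration} means that $\bX(t)$ is any sequence of admissible matrices. Admissibility is preserved by relabeling the DERs and by multiplying $\bX$ by a number in $[0,1]$. It is also preserved by direct sums, which correspond to joining feeders at the substation.

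The following property of the network is a form of the Stroock--Varopoulos inequality~\cite{Varopoulos}.

\begin{lemma}\longthmtitle{Network inequality}\label{lem:net}
Let $\bX$ have the form~\eqref{eq:lap} for a connected graph, with $\|\bX\|\le\bar x$. If $\bv=\bX\bq$ and $r>1$, then
\[
\sum_nq_nv_n\pw{r-1}\ge\frac{c_r}{\bar x}\sum_n|v_n|^r .
\]
\end{lemma}
\begin{proof}
Let $u_i$ be the entries of $\bL^{-1}\bE\bq$, with $u_0=0$ at the substation, and let $w_i=u_i\pw{r/2}$. The Cauchy--Schwarz inequality applied to $w_i-w_j=\frac r2\int_{u_j}^{u_i}|u|^{r/2-1}du$ gives
\[
(u_i-u_j)\big(u_i\pw{r-1}-u_j\pw{r-1}\big)\ge c_r(w_i-w_j)^2 .
\]
Dividing by $x_e$ and summing over the lines $e=(i,j)$ yields $\sum_nq_nv_n\pw{r-1}\ge c_r\bw^\top\bL\bw$. Since $\|\bE^\top\bL^{-1/2}\|^2=\|\bX\|$, we have $\sum_n|v_n|^r=\|\bE^\top\bw\|^2\le\bar x\,\bw^\top\bL\bw$.
\end{proof}

We will often use a family of feeders modeled on the extremal functions of Hardy's inequality. Take a rational $\gamma>1$, an integer $J\ge3$, and $N$ such that $N_j=N\gamma^j$ is a positive integer for $j=1,\dots,J$. Set
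\[
a=\gamma^{-1/2},\qquad\beta=\frac{1-a}{1+a}.
\]
The \emph{ladder} is the line whose buses, starting from the substation, are $J,J-1,\dots,1$. Bus $j$ hosts $N_j$ DERs, and its path from the substation has reactance $\beta/N_j$. If $\bar q_j$ is the mean injection at bus $j$, the entries of $\bX\bq$ at bus $i$ equal
\begin{equation}\label{eq:ladder}
\beta\sum_{j=1}^J\gamma^{-(i-j)_+}\,\bar q_j .
\end{equation}
The matrix $\bX$ vanishes on vectors with zero sum at every bus. In the orthonormal basis of normalized bus indicators it equals $\beta\bK$, where $K_{ij}=a^{|i-j|}$. The row sums of $\bK$ are at most $1/\beta$. Hence, for any DER $m$ at bus~$1$,
\begin{equation}\label{eq:row}
\|\bX\|\le1,\qquad\sum_{n\ne m}X_{mn}\ge\beta J-1,
\end{equation}
and all entries of $\bX$ lie in $(0,1]$.

\section{A Single-Inverter Test for DER Controllers}\label{sec:test}

Each DER runs a local controller with finite-dimensional state,
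\[
\bxi_n(t+1)=f_n(t,\bxi_n(t),v_n(t)),\quad q_n(t)=h_n(t,\bxi_n(t)).
\]
Since loads and topology vary, there is in general no equilibrium. We therefore ask whether any two trajectories under the same $\bX(t)$ and $\hat\bv(t)$ approach each other. Their difference is denoted by $\Delta$.

A \emph{type} $\tau$ consists of a state space and a bounded set $\mcD_\tau$ of triples $(\bA,\bb,\bc)$, called \emph{modes}. A controller is of type $\tau$ if, for any two of its trajectories and at each step, some mode gives
\[
\Delta\bxi(t+1)=\bA\Delta\bxi(t)+\bb\,\Delta v(t),\quad\Delta q(t)=\bc^\top\Delta\bxi(t).
\]
This description accommodates slope-bounded curves, saturations, filters, and delays. We fix a \emph{catalog} of types and assume throughout that
\begin{itemize}
\item[A1)] the catalog is finite;
\item[A2)] each type has a \emph{minimal} mode, i.e., one with $(\bA,\bb)$ controllable and $(\bc^\top,\bA)$ observable.
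\end{itemize}
State spaces of different types are regarded as disjoint.

A \emph{fleet} is a finite set of DERs, each with a type from the catalog. Since $\Delta\bv=\bX\Delta\bq$, differences of fleet states evolve by the maps
\begin{equation}\label{eq:T}
\bT=\diag(\bA_n)+\diag(\bb_n)\,\bX\,\diag(\bc_n^\top).
\end{equation}
Let $\mcT_1$ be the family of these maps, over all fleets, modes, and admissible feeders. For any family $\mcT$ of linear maps on fleet states, define
\[
\varrho(\mcT)=\sup\ \spr(\bT_k\cdots\bT_1)^{1/k},
\]
where the supremum is over all fleets, all $k\ge1$, and all $\bT_i\in\mcT$ acting on that fleet. The \emph{worst-case rate} of the catalog is $\varrho=\varrho(\mcT_1)$. Thus $\varrho>1$ means that, for some finite fleet, a periodic sequence of topologies and modes is exponentially unstable. We call the catalog \emph{stable} if $\varrho<1$.

A \emph{storage function of degree $r$} is a function $V$ on the state spaces of the types such that $V(t\bxi)=|t|^rV(\bxi)$ for real $t$, and $V$ lies between two positive multiples of $\|\bxi\|^r$. The catalog \emph{passes the test at rate $\lambda>0$} if there are $r\in(1,\infty)$ and a storage function of degree $r$ such that
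\begin{equation}\label{eq:test}
\boxed{V(\bA\bxi+\bb v)\le\lambda^rV(\bxi)-v\pw{r-1}\bc^\top\bxi+\frac{c_r}{\bar x}|v|^r}
\end{equation}
for every type, every mode and state $\bxi$ of that type, and every $v\in\real$. The test involves one device at a time. Different types need to share only the numbers $\lambda$ and $r$.

\begin{theorem}\longthmtitle{The single-inverter test is exact}\label{thm:main}
Let the catalog satisfy A1) and A2).
\begin{enumerate}[(i)]
\item If it passes the test at rate $\lambda$, then for every fleet, under arbitrary reconfiguration and loads,
\[
\sum_nV(\Delta\bxi_n(t))\le\lambda^{rt}\sum_nV(\Delta\bxi_n(0)).
\]
This also holds for meshed networks of the form~\eqref{eq:lap} with $\|\bX(t)\|\le\bar x$.
\item It passes the test at every rate $\lambda>\varrho$.
\end{enumerate}
Consequently, $\varrho$ is the infimum of the rates at which the test is passed. The catalog is stable if and only if it passes at some $\lambda<1$.
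\end{theorem}

For (i), add~\eqref{eq:test} over the DERs and apply Lemma~\ref{lem:net}. The same argument applies to all products of the maps~\eqref{eq:T} and gives $\varrho\le\lambda$. Part (ii) is proved in the next section.

\begin{remark}\longthmtitle{Scope of the necessity statement}
The definition of $\varrho$ involves only periodic schedules and places no bound on transients. The theorem turns it into a bound for all schedules, with a constant independent of the number of DERs. Necessity refers to the whole class of controllers of the given types, and the proof does not bound the size of an unstable fleet. For the rules of Section~\ref{sec:rule}, Lemma~\ref{lem:real} produces instability with one fixed curve.\oprocend
\end{remark}

\section{Necessity of the Test}\label{sec:converse}

After rescaling voltages, we assume $\bar x=1$ in all remaining proofs. We first construct a Lyapunov function that is a sum over devices. The statement allows families larger than $\mcT_1$, which we need later for dwell times. A \emph{relabeling} is a type-preserving permutation of a fleet.

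\begin{proposition}\longthmtitle{Separable converse Lyapunov theorem}\label{prop:sep}
Let $\mcT$ be a family of linear maps on fleet states that is closed under direct sums and under conjugation by relabelings. Suppose that it contains $\alpha\mcT_1$ for some $\alpha>0$. For every $\lambda>\varrho(\mcT)$ there are $r\in(1,\infty)$ and a storage function $p$ of degree $r$ such that
\begin{equation}\label{eq:sep}
\sum_np((\bT\bx)_n)\le\lambda^r\sum_np(\bxi_n)
\end{equation}
for all $\bT\in\mcT$ and all fleet states $\bx=(\bxi_n)_n$.
\end{proposition}

One may think of $p$ as a price for device states. We show that if no consistent prices existed, some fleet could reproduce its own state magnified by $\lambda$.

\begin{proof}
Let $\mcF$ be the real vector space with one basis element $[\bxi]=[-\bxi]$ for each pair of opposite nonzero device states. Put $[\zero]=0$, and $[\bx]=\sum_n[\bxi_n]$ for a fleet state. Let $\mcK\subset\mcF$ be the convex cone generated by the elements
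\[
[\bxi]\qquad\text{and}\qquad[\bx]-[\bT\bx/\lambda],\quad\bT\in\mcT .
\]
Write $f\preceq f'$ if $f'-f\in\mcK$. The maps in $\mcT$ are linear, so $\mcK$ is invariant under the dilations $[\bxi]\mapsto[t\bxi]$, $t>0$. Fix a device state $\bth$ with $\|\bth\|=1$.

\emph{Step 1: for each $R>0$ there is $m>0$ such that}
\begin{equation}\label{eq:harnack}
[\bxi]\preceq m[\bet]\quad\text{whenever}\quad\|\bxi\|\le R\|\bet\|,
\end{equation}
\emph{whatever the types of $\bxi$ and $\bet$.}

By dilation, assume $\|\bet\|=1$. Put $\tilde\lambda=\lambda/\alpha$ and run every device in a fixed minimal mode of its type. The feeder $\bX=\zero$ gives $[\bA\bet/\tilde\lambda]\preceq[\bet]$, and this can be iterated. By observability, one of the states $\bet'=(\bA/\tilde\lambda)^k\bet$ therefore satisfies
\[
[\bet']\preceq[\bet],\qquad|\bc^\top\bet'|\ge c,
\]
where $c>0$ does not depend on $\bet$.

Now consider the type of $\bxi$, and let $\nu$ be its state dimension. By controllability, there is a sequence
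\[
\bxi^{0}=\zero,\quad\bxi^{k+1}=(\bA\bxi^k+\bb v^k)/\tilde\lambda,\quad\bxi^\nu=\bxi ,
\]
with $|v^k|,|\bc^\top\bxi^k|\le R'$, where $R'>0$ is uniform over $\|\bxi\|\le R$. Choose a ladder with $c(\beta J-1)\ge2R'$. Place one device in state $\bxi^k$ at bus $1$. Fill the other $m'$ positions with devices in state $\pm\bet'$, with the sign chosen so that their injections have the sign of $v^k$.

If $v^k\ne0$, then by~\eqref{eq:row} the first device sees a voltage with the sign of $v^k$ and magnitude at least $R'$. In every case, multiplying $\bX$ by a number in $[0,1]$ makes this voltage exactly $v^k$. Discarding the next states of the other devices, we obtain
\[
[\bxi^{k+1}]\preceq[\bxi^k]+m'[\bet'] .
\]
Summing over $k$ proves~\eqref{eq:harnack}. The constants are uniform over types by A1).

\emph{Step 2: $-[\bth]\notin\mcK$.}

First note that $\spr(\bPi\bT)\le\varrho(\mcT)$ for every relabeling $\bPi$ and $\bT\in\mcT$. Indeed, if $\bPi^k=\bI$, then $(\bPi\bT)^k$ is the product of the $k$ maps $\bPi^i\bT\bPi^{-i}\in\mcT$.

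Suppose that $-[\bth]\in\mcK$. Then finitely many weights $w_i\ge0$ satisfy
\[
\sum_iw_i\big([\bT_i\bx_i/\lambda]-[\bx_i]\big)\ge[\bth]
\]
coefficient by coefficient. This is a finite system of linear inequalities with integer coefficients. It thus has a rational solution and, after scaling up, an integer one. The direct sum of $w_i$ copies of each $(\bT_i,\bx_i)$ gives $\bT\in\mcT$ and $\bx$ with $[\bT\bx/\lambda]\ge[\bx]+[\bth]$. In particular $\bx\ne\zero$.

Replace $\bx$ by $(\bx,-\bx)$ and $\bT$ by $\diag(\bT,\bT)$. Now every nonzero device state, with its sign, occurs in $\bT\bx/\lambda$ at least as often as in $\bx$. Call the devices with nonzero state in $\bx$ group~1, and the others group~2. For a suitable relabeling, $\bS=\bPi\bT/\lambda$ maps $\bx$ to a vector that agrees with $\bx$ on group~1. Hence the block $\bS_{11}$ has eigenvalue $1$. If group~2 is empty, this contradicts $\lambda>\varrho(\mcT)$.

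Otherwise, we let the devices of group~2 rest before they are used again. Let $\bG=\diag(\bA_n)/\tilde\lambda$ act on group~2. Since $\lambda\bG\in\mcT$, we have $\spr(\bG)<1$. Form a fleet from group~1 and copies $0,\dots,\ell$ of group~2. Apply $\bS$ to group~1 together with copy $\ell$, and apply $\bG$ to each other copy. Then rename copy $i$ as $i+1$ modulo $\ell+1$. The resulting map has the form $\bPi'\bT'/\lambda$ with $\bT'\in\mcT$. A number $z\ne0$ is one of its eigenvalues if and only if
\[
\det\!\big(z\bI-\bS\,\diag(\bI,(\bG/z)^\ell)\big)=0 .
\]
As $\ell\to\infty$, the left side converges uniformly near $z=1$ to a power of $z$ times $\det(z\bI-\bS_{11})$. This polynomial is nonzero and vanishes at $1$. By Hurwitz's theorem, there are eigenvalues tending to $1$. Thus $\lambda\le\varrho(\mcT)$, again a contradiction.

\emph{Step 3: prices exist.}

For $f\in\mcF$, let $\pi(f)=\inf\{m\in\real:f\preceq m[\bth]\}$. By Step~1, each $f$ lies between two multiples of $[\bth]$. Together with Step~2, this shows that $\pi$ is finite and $\pi(\pm[\bth])=\pm1$. Also, $\pi$ is sublinear. The Hahn--Banach theorem gives a linear functional $p\le\pi$. It is nonnegative on $\mcK$, and $p([\bth])=1$.

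Let $\mcP$ be the nonempty convex set of linear functionals with these last two properties, and write $p(\bxi)$ for $p([\bxi])$. By~\eqref{eq:harnack}, for each $\bxi\ne\zero$ the values $p(\bxi)$, $p\in\mcP$, lie in a compact subset of $(0,\infty)$. Hence $\mcP$ is compact under pointwise convergence.

\emph{Step 4: some price is homogeneous.}

We use the classical common-eigenvector argument for commuting positive operators~\cite{Krein}. For $t>0$, the formula $(U_tp)(\bxi)=p(t\bxi)/p(t\bth)$ defines a continuous map of $\mcP$ into itself. By the Schauder--Tychonoff theorem it has a fixed point, which satisfies $p(t\,\cdot)=\chi p$ for some $\chi>0$. The elements of $\mcP$ that satisfy this equation with the same $\chi$ form a compact convex set, invariant under every $U_{t'}$. By induction, any finitely many $U_t$ have a common fixed point. By compactness, so do all of them.

For this $p$ we have $p(t\bxi)=\chi(t)p(\bxi)$, where $\chi(t)=p(t\bth)$. The function $\chi$ is multiplicative, and it is bounded on $(0,1]$ by~\eqref{eq:harnack}. Therefore $\chi(t)=t^r$ with $0\le r<\infty$. By~\eqref{eq:harnack} with $R=1$, the function $p$ is bounded above and away from zero on unit vectors. Nonnegativity on $\mcK$ gives~\eqref{eq:sep}.

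\emph{Step 5: $r>1$.}

Fill a ladder with devices of one type in a minimal mode. Give DER $m$ at bus~$1$ a fixed state with $\bc^\top\bxi=1$, and give all others the state zero. Under the corresponding map in $\alpha\mcT_1$, DER $n\ne m$ moves to $\alpha X_{nm}\bb$. If $r\le1$, then $X_{nm}^r\ge X_{nm}$. By~\eqref{eq:row}, the left side of~\eqref{eq:sep} is then at least $(\beta J-1)p(\alpha\bb)$. The right side does not depend on $J$, which is impossible.
\end{proof}

It remains to separate one device from the network. Ladders approach equality in Lemma~\ref{lem:net}, and this makes the separation lossless.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $r$ and $p$ from Proposition~\ref{prop:sep} with $\mcT=\mcT_1$. To each pair consisting of a state and a mode of the same type, associate
\[
F=p(\bA\bxi+\bb)-\lambda^rp(\bxi),\qquad G=\bc^\top\bxi-c_r .
\]
We claim that every finite list of $K$ such pairs satisfies
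\begin{equation}\label{eq:imp}
\sum_kG_k>0\quad\Longrightarrow\quad\sum_kF_k\le0 .
\end{equation}
Let $\bar q>c_r$ be the mean of the injections $\bc_k^\top\bxi_k$ in the list, and define
\[
\Gamma=\beta\Big(\frac1{1-\gamma^{-1/r}}+\frac{\gamma^{-1/r'}}{1-\gamma^{-1/r'}}\Big).
\]
As $\gamma\downarrow1$ we have $\beta\sim\frac14\ln\gamma$, so $\Gamma\to(r+r')/4=1/c_r$. Fix a rational $\gamma>1$ with $\bar q\,\Gamma\ge1$. Take a ladder with every $N_j$ divisible by $K$, and divide its reactances by $\bar q\,\Gamma$. It remains admissible.

At bus $j$, place $N_j/K$ copies of the list, with all states multiplied by $u_j$. Here $u_j=\gamma^{-j/r}$ for $1<j<J$, and
\[
u_1=\frac{\gamma^{-1/r}}{1-\gamma^{-1/r'}},\qquad u_J=\frac{\gamma^{-J/r}}{1-\gamma^{-1/r}} .
\]
The two end values replace the tails of a geometric series. For $1\le i\le J$,
\[
\beta\sum_{j=1}^J\gamma^{-(i-j)_+}u_j=\beta\sum_{j\in\mathbb Z}\gamma^{-(i-j)_+-j/r}=\Gamma\gamma^{-i/r}.
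\]
By~\eqref{eq:ladder}, the voltage at each interior bus $i$ is exactly $u_i$.

Consider the left side of~\eqref{eq:sep} minus the right side. Since $N_iu_i^r=N$, each interior bus contributes $(N/K)\sum_kF_k$. The two end buses contribute at least $-NB$, where $B$ does not depend on $J$ or $N$. Thus $(J-2)\sum_kF_k\le KB$ for all $J$, which proves~\eqref{eq:imp}.

By~\eqref{eq:imp} and rational approximation of weights, the convex cone generated by all pairs $(F,G)$ misses the open positive quadrant of $\real^2$. Hence there are $\mu_0,\mu_1\ge0$, not both zero, with $\mu_0F+\mu_1G\le0$ for all pairs. We have $\mu_0>0$ because $G$ takes positive values. We then have $\mu_1>0$ because $F>0$ at $\bxi=\zero$ in a minimal mode.

The function $V=(\mu_0/\mu_1)p$ therefore satisfies~\eqref{eq:test} for $v=1$. For $v\ne0$, apply this to $\bxi/v$ and multiply by $|v|^r$. For $v=0$, use~\eqref{eq:sep} with one device and $\bX=\zero$.
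\end{proof}

\begin{corollary}\longthmtitle{Linear controllers}\label{cor:lti}
Suppose that each type has a single, minimal mode, with transfer function $H(z)=\bc^\top(z\bI-\bA)^{-1}\bb$. The catalog is stable if and only if every type has $\spr(\bA)<1$ and $\bar x\,\Re H(z)<1$ for all $|z|=1$.
\end{corollary}
\begin{proof}
Under these conditions, the discrete-time Kalman--Yakubovich--Popov lemma~\cite{Rantzer} gives a positive definite quadratic $V$ that satisfies~\eqref{eq:test} with $r=2$ and $\lambda=1$, strictly for $(\bxi,v)\ne\zero$. We can then decrease $\lambda$.

Conversely, let~\eqref{eq:test} hold with $\lambda<1$. Taking $v=0$ shows $\spr(\bA)<1$. Sum~\eqref{eq:test} along the steady-state response to $v(t)=\cos(\omega t+\varphi)$. Since $V$ is bounded along it, there is $c>0$ such that the partial sums of
\[
c_r|v|^r-q\,v\pw{r-1}-c\|\bxi\|^r
\]
are bounded below, uniformly in $\varphi$. The mean of this expression over $\varphi$ does not depend on $t$, so it is nonnegative. The mean of the first two terms is $c_r-\Re H(e^{\mathrm i\omega})$ times the mean of $|\cos\varphi|^r$. The response $\bxi$ is not identically zero, and so $\Re H(e^{\mathrm i\omega})<c_r\le1$.
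\end{proof}

\section{Stability Limits for Learned Volt/Var Curves}\label{sec:rule}

We now consider the incremental rule of~\cite{CYSC},
\begin{equation}\label{eq:rule}
q_n(t+1)=(1-\epsilon)q_n(t)+\epsilon\,\phi_n(v_n(t)),
\end{equation}
where $0<\epsilon\le1$ and each $\phi_n$ is nonincreasing and $M$-Lipschitz, with $M>0$. It will be compared with the rule that filters the voltage before applying the curve,
\begin{equation}\label{eq:swap}
\xi_n(t+1)=(1-\epsilon)\xi_n(t)+\epsilon v_n(t),\quad q_n=\phi_n(\xi_n).
\end{equation}
Both have the equilibria $q_n=\phi_n(v_n)$. Put
\[
\kappa=M\bar x,\qquad s=1-\epsilon,\qquad\sigma=\epsilon\kappa .
\]
The modes of~\eqref{eq:rule} are $(s,-\epsilon d,1)$ and those of~\eqref{eq:swap} are $(s,\epsilon,-d)$, with $d\in[0,M]$. Both types satisfy A2). For these rules, time-varying loads can select the modes of a fixed curve.

\begin{lemma}\longthmtitle{Instability with a fixed curve}\label{lem:real}
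Let $\phi$ be any bounded, nonincreasing, continuously differentiable function with $\sup|\phi'|=M$. Suppose that a product of maps~\eqref{eq:T}, for a fleet of types~\eqref{eq:rule} and~\eqref{eq:swap}, has spectral radius above $1$. If all DERs use $\phi$, then the closed loop has an unstable periodic orbit for some periodic $\hat\bv(t)$ and some periodic, admissible, positive definite $\bX(t)$. The topology changes only when it changes in the given product.
\end{lemma}
\begin{proof}
Repeat the product periodically. Replace each $\bX(t)$ by $(1-\delta)\bX(t)+\delta\bI$, which gives every DER its own service line. Move each slope $d_n(t)$ slightly into $(0,M)$. For small changes, the spectral radius stays above $1$.

Since $\phi$ is bounded, $-\phi'$ takes every value in $(0,M)$. Choose periodic $y_n(t)$ with $\phi'(y_n(t))=-d_n(t)$. For~\eqref{eq:rule}, let $v_n=y_n$ and let $q_n$ be the periodic response. For~\eqref{eq:swap}, let $\xi_n=y_n$ and solve for $v_n$ and $q_n$. With $\hat\bv=\bv-\bX\bq$, this is a periodic orbit whose monodromy matrix is the perturbed product.
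\end{proof}

\begin{theorem}\longthmtitle{The critical loop gain is eight}\label{thm:eight}
Under arbitrary reconfiguration, the worst-case rate of~\eqref{eq:rule} is
\begin{multline}\label{eq:formula}
\varrho=\inf_{r>1,\ \mu>0}\Big[\sup_{v\in\real}\Big\{\max\{s,|s-\sigma v|\}^r\\
+\mu\big(v\pw{r-1}-c_r|v|^r\big)\Big\}\Big]^{1/r}.
\end{multline}
Moreover:
\begin{enumerate}[(i)]
\item If $\kappa\le3$, then $\varrho<1$ if and only if $\epsilon<2/(1+\kappa)$.
\item If $3<\kappa<8$, then $\varrho<1$ whenever $\epsilon<(3-\sqrt{1+\kappa})/2$.
\item If $\kappa\ge8$, then $\varrho>1$ for every $\epsilon\in(0,1]$. Instability already occurs with eight DERs, fixed piecewise linear curves, no load, and four topologies that share an equilibrium.
\end{enumerate}
\end{theorem}
\begin{proof}
A storage function on $\real$ has the form $|q|^r/\mu$. By convexity, only the slopes $0$ and $M$ matter in~\eqref{eq:test}. By homogeneity and continuity, it suffices to take $q=1$. Thus~\eqref{eq:formula} follows from Theorem~\ref{thm:main}.

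For (i) and (ii), take $r=2$ and put $\zeta=1-s^2$. The supremum in~\eqref{eq:formula} is below $1$ if
\begin{equation}\label{eq:quad}
\mu<4\zeta,\qquad(\mu-2s\sigma)^2<4\zeta(\mu-\sigma^2).
\end{equation}
At $\mu=4\zeta$, the second inequality reads $\sigma<4s\zeta$, that is,
\begin{equation}\label{eq:region}
\kappa<4(1-\epsilon)(2-\epsilon).
\end{equation}
Under~\eqref{eq:region}, a slightly smaller $\mu$ satisfies~\eqref{eq:quad}. This proves (ii), and also sufficiency in (i) when $\epsilon<1/2$.

If $1/2\le\epsilon<2/(1+\kappa)$, then $s\le1/2$ and $\sigma<1+s$. Take $\mu=2s\sigma+2\zeta$. The two inequalities in~\eqref{eq:quad} become $s\sigma<\zeta$ and $(\sigma-s)^2<1$, and both hold. For necessity in (i), a single DER with $X=1$ gives $\varrho\ge|s-\sigma|$.

For (iii), let $\hat\bv=\one$ and fix a capacity $q_{\max}>0$. Take four pairs of DERs. Each pair has an \emph{injector} and an \emph{absorber}, with respective curves
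\begin{align*}
\phi^+(v)&=\min\{q_{\max},M(1-v)_+\},\\
\phi^-(v)&=-\min\{q_{\max},M(v-1)_+\}.
\end{align*}
Two buses are each joined to the substation by a line of reactance $1/4$. In topology $i$, the first bus hosts the absorber of pair $i$ and the injectors of the other three pairs. The second bus hosts the remaining four DERs. Each topology has $\|\bX\|=1$ and the equilibrium $\bq=\zero$. We use them in cyclic order.

Consider the equation
\begin{equation}\label{eq:root}
z^4-s^4=\frac\sigma4\,(z^3+sz^2+s^2z-s^3).
\end{equation}
At $z=1$, the right side exceeds the left by at least $\epsilon(1+s+s^2-3s^3)>0$, because $\kappa\ge8$. So there is a root $z>1$.

Let the four pairs, in the order of their next turns, inject
\[
\pm us^3,\quad\pm us^2z,\quad\pm usz^2,\quad\pm uz^3,
\]
with $u>0$ and the positive sign at the injectors. The voltage at the first bus exceeds $1$ by $u(z^3+sz^2+s^2z-s^3)/4>0$. The voltage at the second bus is below $1$ by the same amount. Hence only the curves of the pair whose turn it is are nonzero. If they do not saturate, then by~\eqref{eq:root} this pair moves to $\pm uz^4$. The other pairs are multiplied by $s$. We recover the same pattern with $uz$ in place of $u$. Arbitrarily small injections thus grow geometrically until a curve saturates, and $\varrho\ge z>1$.
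\end{proof}

The constant $8$ in the sufficient condition reflects Strang's bound $\bD\bX+\bX\bD\succeq-\frac14\bI$ for symmetric matrices between $\zero$ and $\bI$~\cite{Strang}. The example shows that radial feeders attain it. For positive stepsizes, however, the choice $r=2$ can be strictly suboptimal, with the following consequence.

\begin{corollary}\longthmtitle{Stable types need not be compatible}\label{cor:mix}
There are $\epsilon$ and $\kappa$ such that each of the types~\eqref{eq:rule} and~\eqref{eq:swap} is stable, while the catalog containing both has $\varrho>1$. For these values, neither type passes the test with $r=2$ and $\lambda\le1$.
\end{corollary}
\begin{proof}
Let $\sigma=2s$, and let $\Lambda\in(1,\sqrt2)$ be the constant of Lemma~\ref{lem:nonquad} in the Appendix. Choose $s$ with $s\Lambda<1<s\sqrt2$. By that lemma, type~\eqref{eq:rule} is stable. Its maps are $\bT=s\bI-\epsilon\bD\bX$, with $\bD$ the diagonal matrix of slopes. The maps of type~\eqref{eq:swap} are their transposes, so that type has the same rate.

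Suppose that the joint catalog passes the test at rate $\lambda$ with degree $r$. Theorem~\ref{thm:main}(i), applied to fleets of each single type, gives $\|\bT\|_r\le\lambda$ and $\|\bT^\top\|_r\le\lambda$. Hence $\|\bT\|^2=\spr(\bT^\top\bT)\le\lambda^2$. For two DERs with $\bX=\frac12\one\one^\top$ and $\bD=\diag(M,0)$,
\[
\bT=s\begin{bmatrix}0&-1\\0&1\end{bmatrix},\qquad\|\bT\|=s\sqrt2>1 .
\]
By Theorem~\ref{thm:main}(ii), the joint rate is at least $s\sqrt2$. The same matrix and its transpose prove the last claim.
\end{proof}

Topologies usually persist for many control steps. The next result determines how long they must persist when the curves are steep. The time constant of~\eqref{eq:rule} is taken to be $1/\epsilon$ steps.

\begin{theorem}\longthmtitle{Sharp dwell time}\label{thm:dwell}
Consider~\eqref{eq:rule} on admissible feeders, with $\epsilon\le1/(1+\kappa)$ and arbitrary loads.
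\begin{enumerate}[(i)]
\item Over $h$ steps with a fixed topology, the Euclidean distance between two trajectories is multiplied by at most
\begin{equation}\label{eq:dwell}
e^{-\epsilon h}\big(1+\sqrt{(1+\kappa)\epsilon h}\big).
\end{equation}
\item For each $\delta\in(0,\frac12)$ there is $\kappa_0$, depending only on $\delta$, such that the following holds for $\kappa\ge\kappa_0$. If every topology is held for at least $(\frac12+\delta)\epsilon^{-1}\ln\kappa$ steps, then all trajectories approach each other exponentially. On the other hand, for some fleet, a periodic schedule that changes topology only every
\[
h=\big\lceil(\tfrac12-\delta)\epsilon^{-1}\ln\kappa\big\rceil
\]
steps is unstable in the sense of Lemma~\ref{lem:real}.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $g=\sigma/s$, so that $\epsilon\kappa\le g\le\epsilon(1+\kappa)\le1$. Over $h$ steps with fixed $\bX$, differences evolve by $s^h\bW$, where
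\begin{equation}\label{eq:W}
\bW=(\bI-g\bD_{h-1}\bX)\cdots(\bI-g\bD_0\bX)
\end{equation}
and each $\bD_t$ is diagonal with entries in $[0,1]$. If $\by_{t+1}=(\bI-g\bD_t\bX)\by_t$, then
\[
\by_{t+1}^\top\bX\by_{t+1}\le\by_t^\top\bX\by_t-g(2-g)\|\bD_t\bX\by_t\|^2 .
\]
Hence $g\sum_t\|\bD_t\bX\by_t\|^2\le\|\by_0\|^2$. The Cauchy--Schwarz inequality gives $\|\by_h-\by_0\|\le\sqrt{gh}\,\|\by_0\|$, which proves (i). The bound~\eqref{eq:dwell} is decreasing for $\epsilon h\ge\frac12$. At $\epsilon h=(\frac12+\delta)\ln\kappa$ it tends to zero as $\kappa\to\infty$. This proves the first claim of (ii).

For the second claim, let $\mcT$ be the family of all maps $s^h\bW$. It is closed under direct sums and relabelings. It contains $s^{h-1}\mcT_1$, as one sees by taking $\bD_t=\zero$ for $t\ge1$. Suppose that $\varrho(\mcT)\le1$. Proposition~\ref{prop:sep} with $\lambda=2$ gives one $r>1$ such that every product~\eqref{eq:W} satisfies
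\[
\|\bW\|_r\le2s^{-h}\le2e^{\epsilon h(1+1/\kappa)}\le B\kappa^{1/2-\delta},
\]
where $B$ is an absolute constant for $\kappa\ge1$. For large $\kappa$ we have $gh\ge\kappa$. Lemma~\ref{lem:amp} in the Appendix then gives a product with $\|\bW\|_r\ge\frac14\kappa^{(1-\delta)/2}$, a contradiction. So $\varrho(\mcT)>1$, and Lemma~\ref{lem:real} applies.
\end{proof}

For example, at $\kappa=100$ the bound~\eqref{eq:dwell} shows that three time constants suffice. Occasional switching is therefore harmless, although no fixed number of time constants works for all slopes.

\begin{remark}\longthmtitle{A rule without a slope limit}
The threshold $8$ is a property of~\eqref{eq:rule}, and the same equilibria can be reached without it. Let $q_n(t+1)$ be the unique solution $q$ of
\[
q=\phi_n\big(v_n(t)+(q-q_n(t))/\eta\big),\qquad0<\eta\le2/\bar x .
\]
This is a proximal-gradient update of the kind used in~\cite{Gupta}. Differences satisfy
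\[
\Delta\bq(t+1)=\diag\Big(\frac{d_n}{d_n+\eta}\Big)(\bI-\eta\bX(t))\Delta\bq(t)
\]
with $d_n\in[0,M]$. They contract by the factor $M/(M+\eta)$ under arbitrary reconfiguration, for every finite $M$.\oprocend
\end{remark}

\section{Conclusions}\label{sec:conc}

For linearized radial feeders with a bounded reactance norm, and catalogs satisfying A1) and A2), stability under arbitrary reconfiguration is equivalent to a dissipation inequality for a single inverter. The degree of this inequality is part of the certificate, and all types in a fleet must share it. For the incremental rule with learned monotone curves, we obtained the exact worst-case rate, the critical loop gain $8$, and the leading term of the critical dwell time. We have not treated AC or unbalanced power flow. Exact conditions for a prescribed small set of switches, and bounds on the size of the smallest unstable fleet, also remain open.

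\appendix

\begin{lemma}\longthmtitle{A degree above two is better}\label{lem:nonquad}
There is $\Lambda\in(1,\sqrt2)$ such that, whenever $\sigma=2s>0$, type~\eqref{eq:rule} passes the test at rate $s\Lambda$.
\end{lemma}
\begin{proof}
For $v=0$, the test holds if $\Lambda\ge1$. Otherwise, normalize $v=1/c_r$ and put $y=2/c_r$. It suffices to find $r>1$ and $\mu>0$ such that, for all $q\in\real$,
\begin{equation}\label{eq:scalar}
\max\{|q|,|q-y|\}^r\le\Lambda^r|q|^r-\mu(q-1).
\end{equation}
Let $r=2+\delta$ with $\delta>0$ small, so that $y=2+O(\delta^2)$. Define
\[
m_r=\min_{q>1}\frac{q^r}{q-1}=\frac{r^r}{(r-1)^{r-1}}=2^r+O(\delta^2).
\]
Choose $\mu=y^r+\delta^{3/2}$ and $\Lambda^r=1+\mu/m_r=2+O(\delta^{3/2})$. Then $\ln\Lambda=(\ln2+O(\delta^{3/2}))/(2+\delta)$, so $1<\Lambda<\sqrt2$ for small $\delta$.

The bound on $|q|^r$ in~\eqref{eq:scalar} holds by the definition of $m_r$. For the other bound, let
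\[
Q(q)=\Lambda^r|q|^r-\mu(q-1)-|q-y|^r .
\]
For small $\delta$ and $|q|\ge20$, we have $Q(q)\ge(1.9-0.3-1.3)|q|^r>0$. For $|q|\le20$, we have $Q'(q)=2q+O(\delta)$ uniformly, and $Q(0)=\delta^{3/2}$. Thus $Q(q)\ge\delta^{3/2}+q^2-O(\delta)|q|>0$ for small $\delta$.
\end{proof}

\begin{lemma}\longthmtitle{Amplification in every $\ell^r$ norm}\label{lem:amp}
For each $\delta\in(0,\frac12)$ there is $\kappa_1$ with the following property. If $\kappa\ge\kappa_1$, $0<g\le1$, $gh\ge\kappa$, and $1<r<\infty$, then some product~\eqref{eq:W} on a feeder with $\|\bX\|\le1$ satisfies $\|\bW\|_r\ge\frac14\kappa^{(1-\delta)/2}$.
\end{lemma}
\begin{proof}
\emph{Case $1/r\le(1+\delta)/2$.} Put $m=\lfloor\kappa\rfloor$ DERs at one bus, with $\bX=\one\one^\top/m$ and $\bD_t=\diag(1,0,\dots,0)$. Apply $\bW$ to $(0,1,\dots,1)$. The first entry becomes $-(m-1)(1-(1-g/m)^h)$, and $(1-g/m)^h\le1/e$. Hence $\|\bW\|_r\ge\frac12(m-1)^{1-1/r}$, which suffices.

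\emph{Case $1/r>(1+\delta)/2$.} All constants below depend only on $\delta$. We use a ladder and vectors that are constant on each bus, with orthonormal coordinates $y_j=\sqrt{N_j}\,\bar q_j$. The part of such a vector at bus $j$ has $\ell^r$ norm $N_j^{1/r-1/2}|y_j|$. Put $w=a^{-\delta}=\gamma^{\delta/2}$. If $\bW$ maps the first basis vector $\be_1$ to $\by$, then
\begin{equation}\label{eq:weight}
\|\bW\|_r\ge w^m|y_{1+m}|\qquad\text{for }0\le m<J .
\end{equation}

The matrix $\bP_j=\be_j\be_j^\top\bK$ is an orthogonal projection for the inner product defined by $\bK$. If $\bD_t$ is the indicator of bus $j$ for $n$ steps, these steps act as
\begin{equation}\label{eq:proj}
(\bI-g\beta\bP_j)^n=\bI-\bP_j+(1-g\beta)^n\bP_j .
\end{equation}
Consider first an exact \emph{sweep}, which applies $\bI-\bP_j$ for $j=J,J-1,\dots,1$. It maps $\by$ to the solution $\by'$ of
\[
\sum_{i\ge j}a^{i-j}y_i'+\sum_{i<j}a^{j-i}y_i=0,\qquad j=1,\dots,J .
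\]
Subtracting $a$ times equation $j+1$ from equation $j$ gives
\[
y_j'=a^2y_j-(1-a^2)\sum_{i<j}a^{j-i}y_i,\qquad j<J .
\]
After $k$ sweeps from $\be_1$, the entry $y_{1+m}$ with $m\le J-2$ is therefore the coefficient $\psi_{k,m}$ of $z^m$ in $\psi(z)^k$, where
\[
\psi(z)=\frac{a(a-z)}{1-az}.
\]

As $\gamma\downarrow1$, $|\psi(w)|$ tends to $(1+\delta)/(1-\delta)$. Fix a rational $\gamma$ with $|\psi(w)|>1$. The function $\psi$ is analytic for $|z|<1/a$, and $w<1/a$. Cauchy's estimate on a circle of intermediate radius gives an integer $L\ge1$ with $\sum_{m>Lk}|\psi_{k,m}|w^m\le\frac12$ for all $k\ge1$. Since $\sum_m\psi_{k,m}w^m=\psi(w)^k$, some $m\le Lk$ satisfies
\[
|\psi_{k,m}|w^m\ge\frac{|\psi(w)|^k}{2(Lk+1)} .
\]
Choose $k=O(\ln\kappa)$ so that the right side is at least $\kappa$, and let $J=Lk+2$.

Now replace each of the $kJ$ exact projections by~\eqref{eq:proj}. All factors are nonexpansive in the norm defined by $\bK$, in which $\be_1$ has length $1$. The eigenvalues of $\bK$ are at least $\beta$, the minimum of its Toeplitz symbol $(1-a^2)/|1-ae^{\mathrm i\omega}|^2$. So the final vector changes by at most $kJ\beta^{-1/2}e^{-g\beta n}$ in Euclidean norm. Since $|\psi_{k,m}|\ge w^{-Lk}$, some $n=O(g^{-1}\ln\kappa)$ makes this error at most $|\psi_{k,m}|/2$.

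The construction takes $kJn=O(g^{-1}\ln^3\kappa)$ steps, which is at most $\kappa/g\le h$ for large $\kappa$. Set $\bD_t=\zero$ in the remaining steps. Then~\eqref{eq:weight} gives $\|\bW\|_r\ge\kappa/2$.
\end{proof}

\end{document}
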